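# A Square-Root Law for Dirty Ancillas in Low-Depth Quantum State Preparation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Preparing an arbitrary $n$-qubit state in low depth takes exponentially many ancillas. We study how many must be *clean* (initialized) rather than *dirty* (borrowed in an unknown state and restored), for unitary circuits with all-to-all connectivity. With CNOT and arbitrary single-qubit gates, none need be clean: at every total width $q\ge n$ we reach the optimal depth $O(n+2^n/q)$ and size $O(2^n)$. With Clifford+T gates, the answer depends on the error $\epsilon=2^{-L}$. For an explicit single-qubit state, every circuit with $k$ clean qubits and any number of dirty ones satisfies $k\cdot(\text{T count})\cdot(\text{T depth})=\Omega(L^2)$. This gives an unconditional exponential separation at equal width: $\Theta(L)$ clean ancillas allow depth $O(\log L)$, while equally many dirty ancillas require depth $\Omega(\sqrt L)$. We also prove a nearly matching upper bound. For all $n\le k\le q$, the optimal worst-case Clifford+T depth is $1+2^nL/q+L/\sqrt{kq}$, up to a factor $n^{O(1)}L^{o(1)}$. In particular, $L^2$ dirty ancillas and no clean ones suffice to approximate any single-qubit gate in depth $L^{o(1)}$.

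## 1 Introduction

Quantum state preparation (QSP) supplies the input to many algorithms for simulation and linear algebra. Given a unit vector $\mathbf x\in\mathbb C^N$ with $N=2^n$, the task is to map $|0^n\rangle$ to

$$|\psi\rangle=\sum_{j=0}^{N-1}x_j|j\rangle .$$

With $q$ qubits in total and the $\{\mathrm U(2),\mathrm{CNOT}\}$ gate set, the optimal depth is $\Theta(n+N/q)$ [2, 3]. In the Clifford+T gate set $\{\mathrm{H,S,T,CNOT}\}$, Gui, Dalzell, Achille, Suchara and Chong [1] reach error $\epsilon=2^{-L}$ in depth $O(n+L)$. Their *spacetime allocation*, the active time summed over all qubits, is $O(N\log(n/\epsilon))$.

These low-depth circuits need exponentially many ancillas in $|0\rangle$. A processor may instead have many idle qubits that hold other data. Gui et al. showed that a constant fraction of their ancillas can be borrowed from such a supply, and asked whether this fraction can tend to one. Earlier, Low, Kliuchnikov and Schaeffer [4] used dirty ancillas to lower the T count of QSP, with $O(n+L)$ clean qubits and extra logarithmic factors in the depth.

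The underlying question is whether a dirty qubit buys as much parallelism as a clean one. Recent results suggest that it often does [5, 6]. Folkertsma, Mertz, Strelchuk and Subramanian [5] recover the full clean depth–width tradeoff for Clifford circuits. They conjecture that clean workspace can always be replaced by polynomially much dirty workspace, at a polylogarithmic cost in depth.

We show that for QSP, dirty qubits are as good as clean ones at handling dimension, and quadratically worse at handling precision. Let $k$ be the number of qubits that start in $|0\rangle$, including the $n$ data qubits. Our results, summarized in Table 1, are as follows.

1. **A square-root lower bound (Sec. 3).** For an explicit state, Clifford+T circuits need T depth $\Omega(L/\sqrt{kq})$, even when Clifford gates are free. The same bound holds for the depth over every finite gate set with algebraic entries.
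2. **Optimal QSP without clean ancillas (Sec. 4).** The exact tradeoff of [3], and the Clifford+T depth and spacetime allocation of [1], are achievable with *all* ancillas dirty. This answers the question of [1].
3. **A nearly matching high-precision protocol (Sec. 5).** The optimal Clifford+T depth is $1+NL/q+L/\sqrt{kq}$, up to a factor $n^{O(1)}L^{o(1)}$.

| Task | Method | Clean ancillas | Width | Depth |
|---|---|---|---|---|
| Exact QSP | [2, 3] | $q-n$ | $q$ | $\Theta(n+N/q)$ |
| | **Theorem 4.4** | $0$ | $q$ | $\Theta(n+N/q)$ |
| Clifford+T QSP | [1] | $O(N)$ | $O(N)$ | $O(n+L)$ |
| | **Theorem 4.4** | $0$ | $O(N)$ | $O(n+L)$ |
| Clifford+T, one qubit | [8] | $0$ | $1$ | $O(L)$ |
| | [7] | $O(L)$ | $O(L)$ | $O(\log L)$ |
| | **Theorem 3.1** | $k-1$ | $q$ | $\Omega(L/\sqrt{kq})$ |
| | **Theorem 5.4** | $k-1$ | $q$ | $L^{o(1)}(1+L/\sqrt{kq})$ |

*Table 1. Worst-case depth, with $N=2^n$ and $L=\log(1/\epsilon)$.*

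The lower bound starts from the observation of Beverland et al. [9] that a tiny nonzero amplitude must have a large power of two in its denominator. A layer of $t$ T gates can raise this exponent by order $t$ on one input. A circuit with dirty ancillas, however, must work on a subspace that fills a $2^{-k}$ fraction of the Hilbert space. Over that subspace the $t$ contributions mostly cancel, leaving a fluctuation of order $\sqrt{kt}$. We capture this with a determinant, in the spirit of Lück's bound on small eigenvalues of integer matrices [10].

The high-precision protocol exploits the same fluctuation. The Hamming weight of $r^2$ dirty bits is spread over about $r$ values. This lets us turn two parallel rounds of a rotation into its $r$-th power, and we apply that step recursively.

## 2 Background

### 2.1 Clean and dirty qubits

Circuits are unitary, and any two qubits may interact. Logarithms are base two. We assume that $\epsilon$ is below a sufficiently small absolute constant. A circuit $C$ of width $q$ *prepares $|\psi\rangle$ to error $\epsilon$ with $k$ clean qubits* if, for a fixed phase $\varphi$ and every state $|\xi\rangle$ of the other $q-k$ qubits,

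$$\big\|C|0^k\rangle|\xi\rangle-e^{\mathrm i\varphi}|\psi\rangle|0^{k-n}\rangle|\xi\rangle\big\|\le\epsilon. \tag{1}$$

This is an operator-norm condition, so it also covers dirty qubits entangled with other registers. The case $k=n$ means that there are no clean ancillas.

An $n$-qubit *multiplexor* is a unitary $\sum_{x\in\{0,1\}^{n-1}}|x\rangle\langle x|\otimes g_x$ with $g_x\in\mathrm{SU}(2)$. By Euler's decomposition, it is a product of Hadamard gates and three multiplexors whose blocks are $R_z$ rotations.

Write $\mathbb D=\mathbb Z[1/2]$, $\mathbb D_h=2^{-h}\mathbb Z$ and $\omega=e^{\mathrm i\pi/4}$. A unitary is *exact* if its entries lie in $\mathbb D[\omega]$, as those of every Clifford+T circuit do. Let $\bullet$ be the field automorphism $\omega\mapsto-\omega$. It negates $\sqrt2$ and commutes with complex conjugation, so it maps exact unitaries to unitaries.

### 2.2 Bounds in prior work

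We use four published results.

- **(F1)** [2] Every $w$-qubit multiplexor has an ancilla-free $\{\mathrm U(2),\mathrm{CNOT}\}$ circuit of size $O(2^w)$ and depth $O(2^w/w)$. In the worst case, exact QSP needs size $\Omega(N)$ and depth $\Omega(n+N/q)$, even if $k=q$.
- **(F2)** [8] Up to a phase, every single-qubit unitary is within $\epsilon$ of a word of length $O(\log(1/\epsilon))$ in $\mathrm{H,S,T}$.
- **(F3)** [16] The determinant of an exact unitary is a power of $\omega$. An exact unitary of determinant one has an ancilla-free Clifford+T circuit. Applied to $U\otimes I_8$, this shows that three dirty ancillas suffice for any exact $U$.
- **(F4)** [15] For every $A\in[-1,1]^{p\times s}$ with $s\le p$, some $z\in\{\pm1\}^s$ has $\|Az\|_\infty=O\big(\sqrt{s\log(2p/s)}\big)$.

## 3 Lower Bounds

The hard state is

$$|\psi_\epsilon\rangle=\big(\sqrt{1-4\epsilon^2}\,|0\rangle+2\epsilon|1\rangle\big)\otimes|0^{n-1}\rangle .$$

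**Theorem 3.1.** *Let $C$ alternate arbitrary Clifford circuits with $d$ layers of T gates, where layer $i$ has $t_i$ gates. If $C$ prepares $|\psi_\epsilon\rangle$ to error $\epsilon$ with $k$ clean qubits and any number of dirty qubits, then*

$$\sqrt k\,\sum_{i=1}^d\sqrt{t_i}\ \ge\ \log\frac1{6\epsilon}. \tag{2}$$

*In particular, $k\,d\sum_it_i\ge\log^2\frac1{6\epsilon}$ and $d\ge\log\frac1{6\epsilon}\big/\sqrt{kq}$.*

*Proof.* Put $M=2^{q-k}$, $\Lambda=\log\frac1{6\epsilon}$ and $\Sigma=\sum_i\sqrt{t_i}$. Let $P=(I-Z_1)/2$, and define the following operator on the dirty qubits:

$$A=(\langle0^k|\otimes I)\,C^\dagger PC\,(|0^k\rangle\otimes I). \tag{3}$$

By Eq. (1), its $M$ eigenvalues lie in $[\epsilon^2,9\epsilon^2]$.

*The determinant has a large denominator.* The number $\Delta=\det A$ lies in $\mathbb D[\sqrt2]$, and $0<\Delta\le(3\epsilon)^{2M}$. Since $C^\bullet$ is unitary, we also have $0<\Delta^\bullet\le1$. So $\Delta\Delta^\bullet$ is a positive dyadic rational that is at most $(3\epsilon)^{2M}$, and its denominator is at least $(3\epsilon)^{-2M}$.

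The prime 2 is totally ramified in $\mathbb Q(\omega)$. Hence the 2-adic absolute value, normalized by $|2|_2=1/2$, extends uniquely to this field and is invariant under $\bullet$. It follows that

$$\frac1M\log|\Delta|_2\ge\log\frac1{3\epsilon}=\Lambda+1. \tag{4}$$

*Each layer contributes little.* Write all operators in the non-orthogonal product basis built from $\{|0\rangle,|+\rangle\}$, the Barnes–Wall basis of [11]. This leaves $\det A$ unchanged. For a matrix $B$ in this basis, define

$$\mu(B)=\frac1M\log\max\big\{|\Delta'|_2:\ \Delta'\text{ is an }M\times M\text{ minor of }B\big\}.$$

The Cauchy–Binet formula and the ultrametric inequality give $\mu(BB')\le\mu(B)+\mu(B')$. Call $B$ *integral* if all its entries have $|\cdot|_2\le1$. In that case $\mu(B)\le0$.

Every Clifford circuit is integral. Indeed, H swaps the two basis vectors. The gate S fixes $|0\rangle$ and sends $|+\rangle$ to $\bar\omega|0\rangle+\mathrm i|+\rangle$. The gate CZ fixes three basis vectors and sends $|{++}\rangle$ to $|{++}\rangle-|11\rangle$, where $|1\rangle=\sqrt2|+\rangle-|0\rangle$.

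The matrices of $2P$, $|0\rangle$ and $\sqrt2\langle0|$ are integral too. So the three factors of Eq. (3) other than $C$ and $C^\dagger$ contribute at most $1+k/2$ to $\mu(A)$.

Let $z=(1-\omega)/\sqrt2$, so that $|z|_2=2^{1/4}$. In our basis,

$$\mathrm T=\begin{pmatrix}1&z\\0&\omega\end{pmatrix}=\begin{pmatrix}1&0\\ \omega/z&1\end{pmatrix}\begin{pmatrix}z&0\\0&-\omega/z\end{pmatrix}\begin{pmatrix}1/z&1\\1&0\end{pmatrix}.$$

The outer factors are integral. Up to integral factors, a layer of $t$ T gates is therefore diagonal. Its entry at $x\in\{0,1\}^q$ has absolute value $2^{Y(x)/4}$, where $Y(x)$ is the sum of $(-1)^{x_j}$ over the $t$ affected qubits.

A nonzero minor of this diagonal matrix selects a set $\mathcal E\subseteq\{0,1\}^q$ of density $2^{-k}$. For uniform $x$ and any $\theta>0$, Jensen's inequality gives

$$e^{\theta\,\mathbb E[Y\mid\mathcal E]}\le2^k\,\mathbb E\,e^{\theta Y}\le2^ke^{\theta^2t/2},\qquad\text{so}\qquad \mathbb E[Y\mid\mathcal E]\le\sqrt{2kt\ln2}. \tag{5}$$

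Thus the layer has $\mu\le\frac14\sqrt{2kt\ln2}$. So does its inverse, because $\mathrm T^\dagger=\mathrm T\mathrm S^3$. Summing over the layers of $C$ and $C^\dagger$ and comparing with Eq. (4),

$$\Lambda\le k/2+0.59\sqrt k\,\Sigma .$$

This proves Eq. (2) when $k\le\Lambda/2$.

*Many clean qubits.* For $k>\Lambda/2$, the T-count argument of [9] suffices. Let $t=\sum_it_i$. The Pauli coefficients of $C^\dagger Z_1C$ lie in $2^{-t/2}\mathbb Z[\sqrt2]$. Hence $p=\langle0^q|C^\dagger PC|0^q\rangle$ is a nonzero element of $2^{-1-t/2}\mathbb Z[\sqrt2]$. As $0<p^\bullet\le1$,

$$9\epsilon^2\ge p\ge pp^\bullet\ge2^{-2-t}.$$

So $t\ge2\Lambda$, and $\sqrt k\,\Sigma\ge\sqrt{kt}\ge\Lambda$.

The last two claims follow from the Cauchy–Schwarz inequality and from $t_i\le q$. ∎

The proof uses only the bounds on the eigenvalues of $A$. It therefore applies even if the ancillas are never restored. The same method covers other gate sets.

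**Theorem 3.2.** *Fix a finite gate set $\mathcal G$ with algebraic entries. Suppose a circuit over $\mathcal G$, with $s_i$ gates in layer $i$, prepares $|\psi_\epsilon\rangle$ to error $\epsilon$ with $k$ clean qubits. Then $\sqrt k\sum_i\sqrt{s_i}=\Omega_{\mathcal G}(L)$.*

*Proof.* Work in the computational basis. The matrix $PC(|0^k\rangle\otimes I)$ has rank $M$ and norm at most $3\epsilon$. So $C$ has an $M\times M$ minor $\Delta$ with $0<|\Delta|\le(3\epsilon)^M$.

Take a number field containing all gate entries. Its places $v$, with local degrees $n_v$, satisfy the product formula $\sum_vn_v\log|a|_v=0$ for $a\ne0$. Use the Euclidean norm at infinite places and the maximum norm at finite ones. At each place, a gate $g$ is a diagonal matrix between two isometries, by the singular value decomposition or the Smith normal form.

The values $\log|\cdot|_v$ of these diagonal entries have mean $m_v(g)=\log|\det g|_v/\dim g$. Let $b_v$ be their largest deviation from the mean, over all $g\in\mathcal G$. Only finitely many $b_v$ are nonzero.

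The operator norm of the $M$-th exterior power is submultiplicative and bounds every minor. Apply the argument of Eq. (5) to each layer, using Hoeffding's lemma for the moment generating function. This gives

$$\frac1M\log|\Delta|_v\le\sum_{g\text{ in }C}m_v(g)+b_v\sum_i\sqrt{2ks_i\ln2}.$$

At the given complex embedding every $m_v(g)$ vanishes, and there we use the bound $\log(3\epsilon)$ instead. Now sum over $v$ with weights $n_v$. By the product formula, both the left side and the terms $m_v(g)$ sum to zero. What remains is the claim. ∎

## 4 State Preparation without Clean Ancillas

We first implement multiplexors, and then show that a constant number of them prepare any state. The following subroutines are constructed in App. A.

**Lemma 4.1.** *Let $u$ be an $m$-qubit address. The following operations have error-free Clifford+T circuits of depth $O(m+\log 2w)$ and size $O(w2^m)$, with $O(w2^m)$ dirty ancillas and no clean ones.*

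- LOOKUP: $|u\rangle|y\rangle\mapsto|u\rangle|y\oplus f(u)\rangle$, *for any* $f:\{0,1\}^m\to\{0,1\}^w$.
- ROUTE: *swap a $w$-qubit register with the $u$-th of $2^m$ slots of $w$ qubits each.*

### 4.1 Multiplexor circuit structure

**Lemma 4.2.** *For every $q\ge n$, every $n$-qubit multiplexor has a $\{\mathrm U(2),\mathrm{CNOT}\}$ circuit of width at most $q$, size $O(N)$ and depth $O(n+N/q)$, with no clean ancillas. Over Clifford+T, error $\epsilon$ up to a global phase is achieved at this width, with no clean ancillas, in depth*

$$O\Big(n+\Big(1+\frac Nq\Big)\log\frac{2+N/q}{\epsilon}\Big).$$

*Proof.* We may assume $g_x=R_z(\theta_x)$. Choose $1\le w\le n$ and write $x=(u,v)$, where $u$ has $n-w$ bits. The bits $v$ and the target form a $w$-qubit register. Borrow $2^{n-w}$ slots of that size, and define

$$U_j=\sum_v|v\rangle\langle v|\otimes R_z(\theta_{j,v}/2).$$

Let $W$ apply ROUTE, then $U_j$ to slot $j$ for all $j$ in parallel using (F1), and then ROUTE again. For a given $u$, the circuit $W$ applies $U_u$ to our register and $U_j$ to each slot $j\neq u$.

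Let $X$ be the NOT gate on the target. In $WXW^\dagger X$, the actions on the slots cancel. Our register undergoes $U_uXU_u^\dagger X=U_u^2$, as required. The size is $O(N)$, the depth is $O(n+2^w/w)$, and the width is at most $cw2^{n-w}$ for a constant $c$.

Take the least $w$ with $cw2^{n-w}\le q$. Minimality gives $2^w/w=O(1+N/q)$. If no such $w$ exists, then $q=O(n)$, and we use (F1) directly with $w=n$.

For Clifford+T, use (F2) to approximate each single-qubit gate of the (F1) circuits to error $c'\epsilon/2^w$, for a small constant $c'$. The cancellation on the slots is still perfect, so only the errors in $U_u$ matter. Since $w=O(\log(2+N/q))$, the stated depth follows. ∎

### 4.2 SP circuit structure

Random signs followed by Hadamard gates flatten most amplitudes of a state [12–14]. We need to flatten all of them. Write $\mathsf H=\mathrm H^{\otimes n}$.

**Lemma 4.3.** *There is an absolute constant $K_0$ with the following property. For every unit vector $\phi\in\mathbb C^N$, there are diagonal sign matrices $D_1,D_2$ with $\|\mathsf HD_2\mathsf HD_1\phi\|_\infty\le K_0/\sqrt N$.*

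*Proof.* For random $D_1$, each entry of $\chi=\mathsf HD_1\phi$ satisfies $\mathbb E|\sqrt N\chi_x|^4\le3$. Fix $D_1$ with $\sum_x|\sqrt N\chi_x|^4\le3N$.

Let $A_0$ be the set of $x$ with $\sqrt N|\chi_x|\le2$. For $j\ge1$, let $A_j$ be the set with $2^j<\sqrt N|\chi_x|\le2^{j+1}$. Then $|A_j|\le3N/16^j$.

Choose the signs of $D_2$ on each $A_j$ by (F4), applied to the $2N$ real and imaginary parts of the rows $(\mathsf H_{yx}\chi_x)_{x\in A_j}$. These entries have modulus at most $2^{j+1}/N$. So $A_j$ contributes

$$O\Big(\frac{2^j}{N}\sqrt{\frac{N(j+1)}{16^j}}\Big)=O\Big(\frac{\sqrt{j+1}}{2^j\sqrt N}\Big)$$

to each coordinate. The sum over $j$ is $O(1/\sqrt N)$. ∎

**Corollary 4.3.1.** *Up to a phase, every $n$-qubit state can be prepared without error on $n$ qubits by $O(1)$ multiplexors and $O(1)$ layers of single-qubit Clifford gates.*

*Proof.* For $n\le2$, use one multiplexor per qubit. Otherwise, two multiplexors produce $|\psi\rangle$ from $|\phi\rangle|00\rangle$, for a suitable $(n-2)$-qubit state $\phi$. Until that final step, the last two data qubits are free. In particular, any sign matrix on the first $n-1$ qubits is a multiplexor with blocks $\pm I$ on the last qubit.

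By Lemma 4.3, it suffices to prepare the flattened state $\phi'$ of $\phi$. Fix an integer $j$ such that $s=\sin\frac{\pi}{4j+2}\le1/K_0$, and put $a_x=s\sqrt{N/4}\,\phi'_x$. Then $|a_x|\le1$.

Create the uniform superposition over $x$. Use a multiplexor to rotate qubit $n-1$ to $a_x|0\rangle+\sqrt{1-|a_x|^2}\,|1\rangle$. The component in which that qubit is zero equals $s|\phi'\rangle|0\rangle$. So $j$ rounds of amplitude amplification [17] give $|\phi'\rangle|0\rangle$ without error. Both reflections in a round are sign matrices on the first $n-1$ qubits. ∎

### 4.3 Overall depth and spacetime allocation

**Theorem 4.4.** *Every $n$-qubit state can be prepared with no clean ancillas in each of the following ways.*

1. *Without error over $\{\mathrm U(2),\mathrm{CNOT}\}$, at any width $q\ge n$, with size $O(N)$ and depth $O(n+N/q)$. Both are optimal in the worst case, even among circuits whose ancillas are all clean.*
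2. *To error $\epsilon$ over Clifford+T, with width $O(N)$, depth $O(n+L)$ and spacetime allocation $O(N\log(n/\epsilon))$. Every borrowed qubit is counted as active for the whole circuit.*

*Proof.* Part 1 combines Corollary 4.3.1, Lemma 4.2 and (F1).

For part 2, put $L'=\log(n/\epsilon)$ and $q=\max\{n,\lceil N\min(1,L'/n)\rceil\}$. Then $N/q\le\max(1,n/L')$, so Lemma 4.2 gives depth $O(n+L')=O(n+L)$. The product of depth and width is $O(n^2+NL')=O(NL')$. ∎

## 5 High Precision with Few Clean Ancillas

We now approach the bound of Theorem 3.1. The recursion runs many subroutines in parallel, so each of them must be free of clean ancillas. We also make each of them free of error.

### 5.1 Exact block-encodings

A *block* for an operator $A$ is a circuit $V$ with $a$ clean ancillas such that $\langle0^a|V|0^a\rangle=A\otimes I$. Here $I$ acts on any dirty ancillas. If $A$ is unitary, the clean ancillas return to zero.

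The next lemma adapts linear combinations and oblivious amplification [18], the counter of [19], the four-square method of [20], and conditionally clean ancillas [21].

**Lemma 5.1.** *The following can be built from exact gates and controlled calls to the given blocks and their inverses. The given blocks share their clean ancillas.*

*(a) From blocks for $A_1,\dots,A_p$, a block for $\sum_jc_jA_j$, where $c_j\in\mathbb D$ and $\sum_j|c_j|\le1$.*

*(b) From the same blocks, a block for $A_p\cdots A_1$. Both (a) and (b) call each block once and add $O(\log2p)$ clean ancillas.*

*(c) From blocks for $sU$ and $2^{-\eta}U$, a block for $U$. Here $U$ is unitary, $s\in\mathbb D\cap[2^{-6},1]$, and $\eta\ge0$ is an integer. The numbers of calls and added ancillas are bounded by absolute constants.*

*(d) From a block for a unitary $U$ with $a$ clean ancillas, a circuit for $UXU^\dagger$ with none, using $2^{a+1}$ calls. Here $X$ is a NOT gate on one of the qubits of $U$.*

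*Proof.* (a) By Lagrange's theorem, each $|c_j|$, and also the slack $1-\sum_j|c_j|$, is a sum of four dyadic squares. Arrange their square roots in a unit vector $|w\rangle$ orthogonal to $|0\rangle$. The reflection $I-(|0\rangle-|w\rangle)(\langle0|-\langle w|)$ is exact and exchanges $|0\rangle$ with $|w\rangle$. Between two such reflections, select block $j$, multiplied by the sign of $c_j$. On the slack indices, flip a clean ancilla.

(b) Apply the blocks in order. After each one, increment a counter if the shared ancillas are nonzero. Take the counter large enough that it cannot overflow.

(c) Let $\Pi$ project onto zero ancillas, and let $V$ be a block for $sU$. Expanding the product shows that $-V(2\Pi-I)V^\dagger(2\Pi-I)V$ is a block for $(3s-4s^3)U$. This step at least doubles any $s\le1/2$, so at most six steps give $s>1/2$.

Choose $\alpha\in\mathbb D$ so close to $1/(2s)<1$ that $\beta=2^\eta(1/2-\alpha s)\in\mathbb D$ satisfies $|\alpha|+|\beta|\le1$. Part (a) gives a block for $\alpha sU+\beta2^{-\eta}U=U/2$. One more amplification step gives $U$.

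(d) The block $V$ commutes with $\Pi$. Conjugating $X\otimes\Pi+I\otimes(I-\Pi)$ by $V$ gives $UXU^\dagger\otimes\Pi+I\otimes(I-\Pi)$. Conjugate this by each of the $2^a$ patterns of NOT gates on the ancillas, and multiply the results. ∎

Part (d) removes all clean ancillas from an involution $G$ whose block can be controlled. Let $U$ be $G$ controlled by a borrowed qubit, and let $X$ act on that qubit. Then

$$UXU^\dagger X=G\otimes I. \tag{6}$$

### 5.2 Reflection circuit structure

Fix nine pairwise anticommuting Pauli operators $\Gamma_0,\dots,\Gamma_8$ on a *site* of four qubits, with $\Gamma_0=Z\otimes I^{\otimes3}$. For $v\in\mathbb R^9$ put $F(v)=\sum_jv_j\Gamma_j$. Then

$$F(v)F(v')+F(v')F(v)=2\langle v,v'\rangle I. \tag{7}$$

For a unit vector $v$, the operator $F(v)$ is a unitary involution. It is also a block for the scalar $v_0$, with one clean qubit and three dirty ones. Write $CF(v)$ for its controlled version.

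By Lagrange's theorem, each $c\in\mathbb D_h\cap[-1,1]$ is coordinate zero of a unit vector $\hat c\in\mathbb D_h^9$ supported on coordinates $0,\dots,4$.

A *switch* is a marked NOT gate that may be kept or deleted.

**Theorem 5.2.** *Fix $\delta>0$. For every integer $h\ge1$, there is a Clifford+T circuit with no clean ancillas, width $O_\delta(h^{2+\delta})$, depth $O_\delta(h^\delta)$, and $O_\delta(h^{1+\delta})$ switches, with the following property. For every unit vector $v\in\mathbb D_h^9$, some setting of the switches makes the circuit equal to $CF(v)\otimes I$.*

*Proof.* **A rotation with growing denominators.** Let $\lambda=(-3+\sqrt{-7})/4$, which has modulus one. Write $\lambda^e=a_e+b_e\sqrt{-7}$. Both sequences $2^{e+1}a_e$ and $2^{e+1}b_e$ satisfy

$$x_{e+1}=-3x_e-4x_{e-1},$$

with initial values $(2,-3)$ and $(0,1)$ respectively. Hence $a_e,b_e\in\mathbb D_{e+1}$, and $2^{e+1}a_e$ is odd for $e\ge1$. Define

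$$p_e=(a_e,0,0,0,0,b_e,b_e,b_e,2b_e),\qquad J=(\Gamma_5+\Gamma_6+\Gamma_7+2\Gamma_8)\Gamma_0 .$$

The vector $p_e$ has norm one. The matrix $J$ is anti-Hermitian, anticommutes with $\Gamma_0$, and satisfies $J^2=-7I$. It stands in for $\sqrt{-7}$, as in catalytic embeddings [23]. In particular,

$$F(p_e)\Gamma_0=a_eI+b_eJ=(a_1I+b_1J)^e.$$

**The induction.** Let $r=2^\rho\ge4$ be a constant to be chosen later, and let $m=r^2$. The number $\lambda$ is a unit in the finite ring $\mathbb D[\sqrt{-7}]/(7^{4m\rho})$. Let $h_0\ge\rho+3$ be a multiple of its order, and put $h_t=h_0r^t$. We build two circuits without clean ancillas:

- $\mathsf S_t$, which implements $CF(p_{h_t})$;
- $\mathsf G_t$, which can be switched to $CF(v)$ for every unit $v\in\mathbb D_{2h_t}^9$.

The circuit $\mathsf S_0$ comes from (F3). For $\mathsf G_0$, there are only finitely many vectors $v$. For each, apply $CF(v)$ controlled by a dirty bit, then a switch on that bit, and then repeat both. Keeping the two switches gives $CF(v)$, and deleting them gives the identity.

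Each step below acts on $O_r(1)$ *local* qubits, using exact gates that depend only on $r$, together with *rounds*. A round applies previously built reflections in parallel to distinct sites. Each reflection is conditioned on a Boolean function of local qubits outside those sites, and has its own dirty workspace.

A round costs two parallel layers of calls. Apply each reflection controlled by a private dirty bit, toggle that bit by the desired condition, and repeat both. Adding controls to a procedure of this form, or inverting it, does not change its number of rounds. So Lemma 5.1 applies to such procedures.

Now fix $t$. Put $h=h_t$ and $E=F(p_h)\Gamma_0$. Then $E=e^{\mathrm i\theta\sigma}$ for a real $\theta$, where $\sigma=J/(\mathrm i\sqrt7)$ is a Hermitian involution. Also $\Gamma_0E\Gamma_0=E^{-1}$. Let

$$\nu_0=7^m/2^{\lceil m\log7\rceil}\in(1/2,1),\qquad \nu=\nu_0^4 .$$

**Step 1: a block for $\nu E^K$, for $K\in\{1,2,4,\dots,r\}$.** The case $K=1$ is immediate, so let $K$ be even. Call the target site $0$. Borrow sites $1,\dots,m$ and bits $y_1,\dots,y_m$.

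Apply $E$ to each borrowed site $j$, conjugated by a $\Gamma_0$ gate controlled on $y_j$. In one round this gives

$$Q=\exp\Big(\mathrm i\theta\sum_{j=1}^m\sigma_jZ_{y_j}\Big).$$

The signs $\sigma_j$ are unknown. We align them with $\sigma_0$ using the Hermitian unitary

$$\mathcal A=\prod_{j=1}^m\Big(\frac{I+\sigma_0\sigma_j}2+\frac{I-\sigma_0\sigma_j}2X_{y_j}\Big).$$

It commutes with every $\sigma_j$, and $\mathcal AZ_{y_j}\mathcal A=\sigma_0\sigma_jZ_{y_j}$. Therefore $Q'=\mathcal AQ\mathcal A$ applies $E^{m-2|y|}$ to the target and leaves the borrowed sites unchanged. Here $|y|$ is the Hamming weight.

Since $\sigma_0\sigma_j=-J_0J_j/7$, the entries of $\nu_0\mathcal A$ lie in $\mathbb D[\mathrm i]$. On one additional site, consider

$$\nu_0\,\mathcal A\otimes\Gamma_0+\sum_{j=1}^4(\hat\nu_0)_j\,I\otimes\Gamma_j .$$

Its terms are Hermitian and anticommute, and their squares sum to $I$. So it is an exact unitary, and a block for $\nu_0\mathcal A$.

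It remains to remove the dependence on $y$. Add one clean bit, and count only the first $m$ bits in the weight. We claim that there are permutations $\pi_1,\pi_2$ of $\{0,1\}^{m+1}$ with

$$|\pi_2(y,0)|=|\pi_1(y,0)|+K/2\qquad\text{for all }y. \tag{8}$$

To see this, match strings of weight $w$ to strings of weight $w+K/2$, for every $w$. By unimodality of the binomial coefficients, and since $K\le\sqrt m$, the number of matched pairs is

$$2\sum_w\min\Big\{\binom mw,\binom m{w+K/2}\Big\}\ge2\Big(2^m-\frac K2\binom m{m/2}\Big)\ge2^m .$$

Assign a different pair to each $y$, and extend the two resulting injections to permutations. This proves the claim.

By Eq. (8), the product $(\pi_2^{-1}Q'^\dagger\pi_2)(\pi_1^{-1}Q'\pi_1)$ acts as $E^K\otimes I$ when the added bit is zero. Replace its four factors $\mathcal A$ by their blocks, using Lemma 5.1(b). This gives a block for $\nu E^K$, with two rounds of $m$ calls to $\mathsf S_t$ and $O(1)$ clean ancillas.

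**Step 2: removing the factor $\nu$.** We cannot divide by $\nu$, because $7$ is not invertible in $\mathbb D$. Instead, for $K=2^b\le r$, we use

$$E^K-I=(E-I)\prod_{j=0}^{b-1}\big(I+E^{2^j}\big). \tag{9}$$

By the choice of $h_0$, we have $E-I=7^{4m\rho}(a'I+b'J)$ with $a',b'\in\mathbb D_{h+1}\cap[-1,1]$. The circuit $\mathsf G_t$, with its switches fixed, supplies blocks for the scalars $a'$ and $b'$. Since $J$ is a sum of five exact unitaries, Lemma 5.1(a) gives a block for $(a'I+b'J)/8$.

Step 1 gives blocks for $\nu(I+E^{2^j})/2$. Multiply these blocks for $j<b$, the block for $(a'I+b'J)/8$, and the scalar $\nu^{\rho-b}$. The number $\nu^\rho$ is $7^{4m\rho}$ divided by a power of two. So by Eq. (9), the product is a block for $2^{-\eta}(E^K-I)$, where the integer $\eta$ depends only on $r$ and $b$.

Averaging with $2^{-\eta}I$ gives a block for $2^{-\eta-1}E^K$. We also have the block for $\nu E^K$, with $\nu>1/16$. Lemma 5.1(c) now gives a block for $E^K$, with $O(\rho)$ rounds and $O(\log\rho)$ clean ancillas.

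For each $1\le\ell\le2r$, a product of $O(\rho)$ of these blocks yields $F(p_{\ell h})=E^\ell\Gamma_0$. Add a control, and remove the clean ancillas by Eq. (6). This gives a circuit $\mathsf S_{t,\ell}$ for $CF(p_{\ell h})$ with $\rho^{O(1)}$ rounds. Each round contains at most $r^2$ calls to $\mathsf S_t$, or a single call to $\mathsf G_t$. Set $\mathsf S_{t+1}=\mathsf S_{t,r}$.

**Step 3: arbitrary numbers.** Put $R=2r$, so that $2h_{t+1}=Rh$. Every $c\in\mathbb D_{Rh}\cap[-1,1]$ can be written as

$$c=2c_0+\frac1R\sum_{\ell=1}^Rc_\ell\,a_{\ell h},\qquad c_0,\dots,c_R\in\mathbb D_{2h}\cap[-1,1]. \tag{10}$$

To see this, start with the remainder $Rc$ and take $\ell=R,\dots,1$ in turn. Suppose that the remainder lies in $\mathbb D_{(\ell+1)h+1}$. Since $2^{\ell h+1}a_{\ell h}$ is odd, there is $c_\ell\in\mathbb D_h\cap[0,1)$ such that subtracting $c_\ell a_{\ell h}$ leaves a remainder in $\mathbb D_{\ell h+1}$. Write the last remainder as $2Rc_0$. Then $c_0\in\mathbb D_{h+\rho+3}\subseteq\mathbb D_{2h}$, and Eq. (10) forces $|c_0|\le1$.

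Forming this sum by Lemma 5.1(a) would take order $\log r$ clean ancillas, too many to remove cheaply. We use anticommuting operators on dirty qubits instead, similar to the Clifford loaders of [22].

Borrow $R$ control qubits and $R$ sites. On the control qubits, put $\gamma_\ell=Z_1\cdots Z_{\ell-1}X_\ell$. These anticommute, so $\gamma=R^{-1/2}\sum_\ell\gamma_\ell$ is an exact unitary. Conjugate $\gamma$ by a round in which qubit $\ell$ controls a reflection on site $\ell$. Using $\mathsf G_t$ and $\mathsf S_{t,\ell}$ respectively, we obtain the unitaries

$$B=\frac1{\sqrt R}\sum_\ell\gamma_\ell\,F_\ell(\hat c_\ell),\qquad B'=\frac1{\sqrt R}\sum_\ell\gamma_\ell\,F_\ell(p_{\ell h}).$$

In $BB'+B'B$, terms with different indices cancel. The supports of $\hat c_\ell$ and $p_{\ell h}$ can meet only in coordinate zero. Hence Eq. (7) gives

$$BB'+B'B=\frac2R\sum_\ell c_\ell\,a_{\ell h}\,I .$$

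So $\frac c4I=\frac12c_0I+\frac18(BB'+B'B)$ has a block with $O(1)$ rounds and $O(1)$ clean ancillas.

Now let $v\in\mathbb D_{Rh}^9$ be a unit vector. Doing this for each coordinate gives a block for

$$\sum_{j=0}^8\frac1{16}\cdot\frac{v_j}4\,\Gamma_j=\frac{F(v)}{64}.$$

Lemma 5.1(c) and Eq. (6) turn it into $CF(v)$, with $O(1)$ rounds and no clean ancillas. This is $\mathsf G_{t+1}$. It depends on $v$ only through the switches of the $O(r)$ direct calls to $\mathsf G_t$ made in this step.

**Resources.** Let $w_0$ exceed the widths at level zero and the number of local qubits, and put $w_t=w_0(2r^2)^t$. We claim that $\mathsf S_t$ and $\mathsf G_t$ have widths at most $w_t$ and $3rw_t$. Workspace is reused between rounds, so the induction step is

$$\operatorname{width}(\mathsf S_{t,\ell})\le\max(r^2,3r)\,w_t+w_0\le w_{t+1},$$

$$\operatorname{width}(\mathsf G_{t+1})\le2r\,w_{t+1}+w_0\le3r\,w_{t+1}.$$

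There is an absolute constant $C$ such that the larger of the two depths satisfies $d_{t+1}\le\rho^Cd_t+O_r(1)$, and the number of switches grows by a factor of at most $Cr$ per level.

Choose $r$ so that $r^\delta\ge\max(2\rho^C,C)$. Given the integer $h$ in the theorem, take the least $t$ with $2h_t\ge h$. Then $r^t\le rh$, and $\mathsf G_t$ satisfies all three bounds. ∎

### 5.3 Adding addresses and clean qubits

**Lemma 5.3.** *Fix $\delta>0$. Let $\kappa$ be a power of two and let $h\ge1$ be an integer. Every $n$-qubit multiplexor can be implemented to error $\epsilon$ over Clifford+T with*

$$\text{width }O_\delta\big(\kappa h^{2+\delta}+N\kappa h^{1+\delta}\big),\qquad\text{depth }O_\delta\Big(\Big(1+\frac L{\kappa h}\Big)h^\delta\,\big(n+\log(\kappa h)\big)\Big).$$

*The circuit uses $O(\kappa)$ clean ancillas, and none if $\kappa=1$. All ancillas are restored without error.*

*Proof.* Assume $g_x=R_z(\theta_x)$. By (F2), approximate $R_z(\theta_x/2)$ by a word $\tilde g_x$ of length $O(L)$. Put $U=\sum_x|x\rangle\langle x|\otimes\tilde g_x$. Then $UXU^\dagger X$ approximates the multiplexor, and the phases from (F2) cancel.

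Cut all the words into the same number $O(1+L/(\kappa h))$ of segments, each with at most $\kappa h$ gates. It suffices to implement one multiplexed segment.

A segment $g$ has entries in $2^{-\kappa h}\mathbb Z[\omega]$. Expand it in Pauli operators as $g=\sum_Pz_PP$, and write $z_P=\sum_{j=0}^3c_{P,j}\omega^j$. Then $c_{P,j}\in\mathbb D_{\kappa h+1}$. Since $g$ and $g^\bullet$ are both unitary,

$$\sum_jc_{P,j}^2=\tfrac12\big(|z_P|^2+|z_P^\bullet|^2\big)\le1.$$

Let $c=c(x)$ be one of these sixteen coefficients. The integer part of $\kappa c$ is a sum of $\kappa$ elements of $\{0,\pm1\}$. Split its fractional part into $\kappa$ groups of binary digits. This gives

$$\frac c2=\frac1{2\kappa}\sum_{j=0}^{2\kappa-1}c_j(x)\,2^{-e_jh},\qquad c_j(x)\in\mathbb D_{h+1}\cap[-1,1],$$

where $e_j=j$ for $j<\kappa$ and $e_j=0$ otherwise. To obtain a block for $c/2$, apply Hadamard gates to a clean index register $j$, apply the following two blocks, and apply the Hadamard gates again.

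- *A block for $c_j(x)$.* Use Theorem 5.2 with parameter $h+1$. The required setting of each switch is a function of $(x,j)$. Replace the switches in each layer by one LOOKUP. This adds $O_\delta(N\kappa h^{1+\delta})$ dirty qubits and multiplies the depth by $O_\delta(n+\log(\kappa h))$.
- *A block for $2^{-e_jh}$.* Run $\kappa-1$ controlled blocks for $2^{-h}$ in parallel, again from Theorem 5.2. Give each one a clean control and a clean first qubit. Copy bit $i$ of $e_j$ into $2^i$ of the controls, and uncopy it afterwards. This uses width $O_\delta(\kappa h^{2+\delta})$.

Both blocks can be controlled through the control inputs of their reflections. Lemma 5.1(a) gives a block for the multiplexed segment divided by $32$, and Lemma 5.1(c) removes this factor. The gates added in these two steps have constant size, except for the tests that all ancillas are zero. Toffoli trees perform those tests in depth $O(\log2\kappa)$, with $O(\kappa)$ further clean ancillas.

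Concatenating the segments gives a block for $U$. If $\kappa=1$, it has $O(1)$ clean ancillas, and Lemma 5.1(d) removes them from $UXU^\dagger$. ∎

### 5.4 Overall depth

Let $\mathrm D(n,k,q,\epsilon)$ be the least Clifford+T depth that suffices to prepare every $n$-qubit state to error $\epsilon$, with $q$ qubits of which $k$ are clean.

**Theorem 5.4.** *Let $\Phi=1+NL/q+L/\sqrt{kq}$. For every $\delta>0$, all $1\le n\le k\le q$, and all $\epsilon$ below an absolute constant,*

$$\Omega\Big(\frac{\Phi}{n+\log L}\Big)\le\mathrm D(n,k,q,\epsilon)\le O_\delta\big(n^{3/2}L^\delta\,\Phi\big).$$

*For $n=1$, the lower bound improves to $\Omega(\Phi)$.*

*Proof.* *Lower bound.* The depth is at least one, and Theorem 3.1 gives $\Omega(L/\sqrt{kq})$. This settles $n=1$, since $L/q\le L/\sqrt{kq}$.

The term $NL/q$ matters only when $q\le NL$. There are $2^{O(dq\log2q)}$ circuits of depth $d$. There are $2^{\Omega(NL)}$ states whose pairwise distances, up to phase, exceed $2\epsilon$. So $d=\Omega(NL/(q\log2q))$, and $\log2q=O(n+\log L)$.

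*Upper bound.* By Corollary 4.3.1, it suffices to implement a multiplexor. Let $C_\delta$ be the constant in the width bound of Lemma 5.3, and put $q'=q/(2C_\delta)$. If $q'<N$, Lemma 4.2 already gives depth $O_\delta(nNL/q)$.

Otherwise, let $c\kappa$ bound the number of clean ancillas in Lemma 5.3. Put $k'=\max\{1,\lfloor(k-n)/c\rfloor\}$. Then every $\kappa\le k'$ is affordable, and $k=O(nk')$. Set

$$b=\min\{L,\ \sqrt{k'q'},\ q'/N\},\qquad\kappa_0=\min\{k',b\},\qquad h=\big\lfloor(b/\kappa_0)^{1/(1+\delta)}\big\rfloor .$$

Let $\kappa$ be the largest power of two not exceeding $\kappa_0$. The width is at most $q$, because

$$\kappa h^{2+\delta}\le b^2/\kappa_0\le q',\qquad N\kappa h^{1+\delta}\le Nb\le q' .$$

Also $bL^{-\delta}/4\le\kappa h\le L$. So the depth is $O_\delta\big(L^{2\delta}(n+\log L)\,L/b\big)$, and $L/b=O_\delta(\sqrt n\,\Phi)$. Rescaling $\delta$ completes the proof. ∎

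The upper bound was proved for multiplexors, so it also applies to single-qubit gates acting on unknown inputs. Its constants grow very quickly as $\delta\to0$, and we make no claim that this protocol is practical.

## 6 Applications

### 6.1 Limits on replacing clean workspace

Vasconcelos [7] showed that $O(L)$ clean ancillas allow any single-qubit gate to be approximated in depth $O(\log L)$. This is also the case $n=h=1$, $\kappa=\Theta(L)$ of Lemma 5.3. Apply that case to the rotation taking $|0\rangle$ to $|\psi_\epsilon\rangle$, and let $U_L$ be the exact gate that the circuit implements. Theorem 3.1 with $k=1$ gives the following.

**Corollary 6.1.** *The single-qubit gate $U_L$ has an error-free Clifford+T circuit of depth $O(\log L)$ with $O(L)$ clean ancillas. Every unitary Clifford+T circuit for $U_L$ with only dirty ancillas satisfies the following.*

1. *If its width is $O(L)$, its depth is $\Omega(\sqrt L)$.*
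2. *If its depth is $\operatorname{polylog}L$, its width and its T count are at least $L^2/\operatorname{polylog}L$.*
3. *If its T count is $O(L)$, its T depth is $\Omega(L)$.*

Item 2 does not refute the conjecture of [5]. It shows that, over Clifford+T, the polynomial overhead in that conjecture has degree at least two. Item 3 shows that at T count $O(L)$, no number of dirty ancillas improves asymptotically on the worst-case depth of ancilla-free synthesis [8]. These bounds do not cover mid-circuit measurement, reset, or specially prepared catalyst states.

### 6.2 Batches and reflections in a full memory

Suppose that $w$ different $n$-qubit states are needed on a processor with $q\ge wn$ qubits. Assign $\lfloor q/w\rfloor$ qubits to each. Over $\{\mathrm U(2),\mathrm{CNOT}\}$, Theorem 4.4 prepares them all in depth $O(n+wN/q)$. Thus the batch depth $O(w+n)$ obtained in [1] with $O(N)$ ancillas is achievable when all of those ancillas hold other data.

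The exact circuit of Theorem 4.4 also acts as $U\otimes I$ on every input, because each of its multiplexors does. The reflection about $|0^n\rangle$ is a multiplexor with a borrowed target and blocks $\pm I$. So for every $q>n$, the reflection $I-2|\psi\rangle\langle\psi|$ has a $\{\mathrm U(2),\mathrm{CNOT}\}$ circuit of depth $O(n+N/q)$ with no clean ancillas.

## A Circuit implementations

This appendix proves Lemma 4.1. To *toggle* a bit $y$ by a value $f$ is to replace $y$ with $y\oplus f$. We use only H, NOT, CNOT, Toffoli and Fredkin gates, each of which has a constant-size Clifford+T circuit. The methods are related to those of catalytic computation [24, 25].

### A.1 Fanout and parity

The doubling tree of CNOT gates on $s$ qubits has size $s-1$ and depth $\lceil\log s\rceil$. It conjugates $X_1$ to $X^{\otimes s}$. It therefore turns a toggle of one bit into the same toggle of $s$ bits, whatever their initial values [4]. Conjugating a fanout by Hadamard gates adds the parity of $s$ bits to a target, at the same asymptotic cost.

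### A.2 Conjunction

Suppose that one *pass* toggles eight dirty bits $c$ by a string $e\in\{0,1\}^8$. Then four passes and $O(1)$ gates toggle a target by $e_1\cdots e_8$.

To do this, borrow a table of bits $\tau_z$ indexed by $z\in\{0,1\}^8$. A constant-size Fredkin circuit moves each entry $z$ to position $z\oplus c$. Let $\mathcal S$ apply this circuit, then one pass, and then the circuit again. Its net effect is to shift the table by $e$ and toggle $c$ by $e$.

Let $\mathcal T$ apply $\mathcal S$, flip $\tau_{1^8}$, and apply $\mathcal S$ again. This flips entry $e\oplus1^8$ and changes nothing else. In particular, it toggles $\tau_{0^8}$ by $e_1\cdots e_8$.

Now apply a CNOT from $\tau_{0^8}$ to the target, then $\mathcal T$, and then repeat both. The target is toggled by $e_1\cdots e_8$, and every other bit is restored.

### A.3 Decoder

We toggle $2^m$ bits $y_j$ by the indicators $[u=j]$, in depth $O(m)$ and size $O(2^m)$. For $m\le8$, this is a constant-size circuit by App. A.2.

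For larger $m$, split $u$ and each $j$ into eight parts $u^{(i)}$ and $j^{(i)}$, each of at most $\lceil m/8\rceil$ bits. Give each $y_j$ its own conjunction circuit, with inputs $e_i=[u^{(i)}=j^{(i)}]$. One pass for all these circuits consists of eight parallel recursive calls, conjugated by fanout trees. So the depth and size satisfy

$$d(m)\le4\,d(\lceil m/8\rceil)+O(m),\qquad s(m)\le32\,s(\lceil m/8\rceil)+O(2^m).$$

Hence $d(m)=O(m)$ and $s(m)=O(2^m)$. The size also bounds the number of ancillas, up to a constant factor.

### A.4 LOOKUP and ROUTE

The decoder and fanout together toggle $w2^m$ dirty bits $z_{j,i}$ by $[u=j]$. This takes depth $O(m+\log2w)$ and size $O(w2^m)$.

For LOOKUP, add $\bigoplus_{j:f_i(j)=1}z_{j,i}$ to output bit $i$, for all $i$ in parallel. Then toggle the bits $z_{j,i}$, add the same parities again, and toggle again. The unknown initial values cancel, and output bit $i$ is toggled by $f_i(u)$.

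For ROUTE, let $b_i$ be bit $i$ of the register. Use one conjunction circuit for each pair $(j,i)$, with inputs $[u=j]$, $b_i$ and six constant ones. This toggles bit $i$ of slot $j$ by $b_i[u=j]$, which is a bitwise CNOT from the register to slot $u$. Conjugating by Hadamard gates on the register and all slots reverses its direction. Three such operations in alternating directions perform the swap. ∎
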